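\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hi}{\overline{\mu}}
\newcommand{\lo}{\underline{\mu}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Confidential Tagging for Social Nudges under Misdetection: When Secret Blacklists Beat Transparency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
A social network platform (SNP) can deter misinformation by tagging posts, since users' reactions to a tag determine the content provider's reputation. Yang, Li, and Zhu showed that transparent tagging is optimal when the detector's error rates are common knowledge, and asked what happens when they are not. We let the SNP degrade its binary detector at random and inform the provider and the users separately, and we compare policies by their best equilibria. Concealment helps only if the provider knows something that users do not, and then it can help greatly. For any positive error rates, there is an effort cost satisfying the original assumptions under which transparency yields no authentic content, while a secret random blacklist of providers yields a positive share, above two thirds if the two error rates are equal. We then bound every possible policy. For any smooth convex cost, and false-alarm rate at most one third, a blacklist is within a factor of four of optimal in both the authentic share and the misinformation share. For quadratic costs, under a condition that holds whenever false alarms are no likelier than misses, a possibly empty blacklist is exactly optimal, and one explicit inequality decides whether transparency is optimal. For linear costs, we characterize all attainable payoffs when nature draws the detector from an arbitrary finite family.
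\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
A social network platform (SNP) cannot order its content providers to check their facts. It can, however, attach tags to their posts. Tags shape the comments that a post collects as it circulates, and a provider who cares about these comments has a reason to be accurate. Yang, Li, and Zhu \cite{ylz24} formalized this social nudge as a persuasion game among the SNP, a provider, and the users. They proved that the best tagging policy is transparent: the SNP should publish its detector's verdict even though the detector makes mistakes.

Their theorem assumes that everyone knows the error rates. They close by asking what happens if misdetection is hidden from the provider, from the users, or from both. The answer determines how far the case for transparency extends, because a platform controls both how carefully each provider is screened and who is told about it.

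This work shows that the conclusion can fail completely, and identifies what replaces it. Misdetection weakens the nudge twice. It makes the tag less responsive to effort, and it makes users less responsive to the tag, since users who expect careful work dismiss a warning as a probable false alarm. The first loss is technological. The second can be reduced.

To reduce it, the SNP selects some providers at random and tells them privately that their posts will be tagged ``fake'' whatever the detector says. We call this policy a \emph{blacklist}. Blacklisted providers give up, so the warning becomes credible, and everyone else works harder. Users know the policy and hold correct beliefs, but they do not know who is on the list. Equivalently, each provider knows the error rates that apply to it, and users know only their distribution.

The main difficulty is to rule out more elaborate schemes. The SNP could keep many tiers of providers and pool the failures of one tier with the successes of the next. Effort is then random, each tier has its own incentive constraint, and beliefs need not be correct within any tier. The convexity argument of \cite{ylz24} does not cover such schemes. We bound all of them, comparing policies by the equilibrium that the SNP prefers, as in \cite{ylz24}. \textbf{Our contributions} are as follows, where $\varepsilon_0>0$ is the miss rate and $\varepsilon_1>0$ is the false-alarm rate.
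\begin{itemize}
\item For every binary detector, we give a cost satisfying the assumptions of \cite{ylz24} under which transparency produces no authentic content and a blacklist produces a positive share. The share exceeds $2/3$ when $\varepsilon_0=\varepsilon_1$ (Theorem~\ref{thm:gap}).
\item For every nondecreasing convex $C^1$ cost and $\varepsilon_1<1/2$, a blacklist is optimal up to the factor $(3-5\varepsilon_1)/(1-2\varepsilon_1)$, simultaneously for the authentic share and the misinformation share (Theorem~\ref{thm:approx}).
\item For quadratic costs and $\varepsilon_1^2\le\varepsilon_0(1-\varepsilon_1)$, a possibly empty blacklist is exactly optimal. This holds for the SNP's payoff in \cite{ylz24}, for the authentic share, and for any mixture of the two. It yields a necessary and sufficient condition for transparency to be optimal (Theorem~\ref{thm:exact}).
\item For linear costs, we characterize all attainable payoffs when nature draws the detector from a finite family with full-support outputs (Theorem~\ref{thm:linear}).
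\end{itemize}

\section{Literature Review}
Much of the theory of online misinformation takes the supply of false content as given and studies how inspection, signaling, or network design affects its spread \cite{papa20,cd20,aos24}. The closest works to ours make the supply endogenous. They establish the optimality of transparent tagging under perfect detection \cite{ylz23} and under commonly known misdetection \cite{ylz24}. Both build on Bayesian persuasion \cite{kg11} and its extension to moral hazard \cite{bk21}. Related work on ratings and labels \cite{hl21,ss20,yil26,whit26} shows that withholding performance data from the audience can be optimal. In the present game such withholding never helps by itself (Proposition~\ref{prop:open}). The gain requires informing the provider privately before it acts.

The ingredients of a blacklist have precedents. Private random recommendations are standard in mechanism design \cite{my82}, and they are known to relax moral hazard in teams and in monitoring \cite{ro10,rah12}. Vong \cite{vong} uses secret recommendations to shirk in a repeated relationship. Concentrating enforcement on a random group can improve deterrence when the penalty is fixed \cite{ept10}. Reputational incentives are also known to fade once the audience is sure of the agent \cite{hol99,ms01,cl93}. Our contribution is to determine what private recommendations can achieve in the one-shot tagging game, which has no transfers or continuation play and whose only penalty is a Bayesian posterior. The proof of Theorem~\ref{thm:exact} uses a multiplier that is a function of the belief, a device familiar from persuasion problems with a fixed prior \cite{rs10,kcw25}. Here the distribution of efforts is itself a design variable, and the work lies in constructing the multiplier.

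\section{Tagging under Undisclosed Misdetection: A Bayesian Persuasion Model}
\subsection{The Persuasion Game with Private Notices}
A post is authentic ($\omega=1$) or fake ($\omega=0$). The provider chooses a hidden effort $\lambda\in[0,1]$ at cost $c(\lambda)$, and its post is authentic with probability $\lambda$. The detector passes the post ($s=1$) or fails it ($s=0$). Write
\[
a=\Pr(s=1\mid\omega=1)=1-\varepsilon_1,\qquad b=\Pr(s=1\mid\omega=0)=\varepsilon_0,\qquad D=a-b,\qquad r=\frac{a}{1-a}.
\]
\begin{assumption}\label{as:basic}
The error rates satisfy $\varepsilon_0,\varepsilon_1>0$ and $\varepsilon_0+\varepsilon_1<1$. The cost $c$ is nondecreasing, convex, and continuously differentiable.
\end{assumption}
We call $c$ \emph{regular} if it meets the stronger requirements of \cite{ylz24}: it is also $C^2$ and strictly increasing, with $c(0)=c'(0)=0$ and $c'(1)>1$.

A \emph{policy} consists of a full-support distribution on a finite set of notices $m$ and a tagging rule $\pi(\sigma\mid m,s)$ with finitely many tags $\sigma$. The SNP commits publicly to the policy, and play proceeds as follows.
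\begin{enumerate}
\item The SNP draws $m$ and shows it to the provider only.
\item The provider chooses $\lambda_m$. Then $\omega$ and $s$ are realized.
\item The SNP draws $\sigma$. Users see it and form the belief $\mu=\mu_\sigma$ that the post is authentic.
\end{enumerate}
The policies of \cite{ylz24} are those with a single notice.

\textbf{The Provider's Utility.} In \cite{ylz24}, a user with belief $\mu$ comments positively with probability $\mu$, and the limiting share of positive comments in the branching process of shares equals $\mu$ \cite[Corollary~1]{ylz24}. All users still see the same tag here, so we adopt the resulting payoffs. The provider receives $\mu-c(\lambda)$.

\textbf{The SNP's Utility.} The SNP in \cite{ylz24} receives $\omega\mu$. We also track the authentic share, and set
\[
A=\E[\omega],\qquad V=\E[\omega\mu]=\E[\mu^2],\qquad U=\vartheta A+(1-\vartheta)V,\quad\vartheta\in[0,1].
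\]
Thus $\vartheta=0$ is the original objective, and $\vartheta=1$ minimizes the misinformation share $1-A$.

\subsection{Perfect Bayesian Equilibrium}
Under effort $\lambda$, the pass probability and the posteriors after a pass and a fail are
\[
P(\lambda)=b+D\lambda,\qquad \hi(\lambda)=\frac{a\lambda}{P(\lambda)},\qquad \lo(\lambda)=\frac{(1-a)\lambda}{1-P(\lambda)}.
\]
They satisfy $P(1-P)(\hi-\lo)=D\lambda(1-\lambda)$. Let $v=\E[\omega\mid m,s]\in\{\hi(\lambda_m),\lo(\lambda_m)\}$ be the SNP's own posterior, and let
\[
x_m=\E[\mu\mid m,s=1],\qquad y_m=\E[\mu\mid m,s=0].
\]
An equilibrium requires that $\mu=\E[\omega\mid\sigma]=\E[v\mid\sigma]$ and that each $\lambda_m$ maximize $\lambda D(x_m-y_m)-c(\lambda)$. In particular,
\begin{equation}\label{eq:ic}
D(x_m-y_m)\ge c'(\lambda_m)\quad\text{if }\lambda_m>0,\qquad\text{with equality if }0<\lambda_m<1.
\end{equation}
Since $0<P<1$, no deviation produces an off-path tag. Mixed efforts add nothing, because a mixture of best responses can be replaced by its mean. Zero effort is always an equilibrium. Our upper bounds hold for every equilibrium, and our constructions exhibit one.

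\subsection{Who Knows the Error Rates}
Suppose the detector applied to a post is a randomly chosen garbling of the one above, and the SNP makes arbitrary disclosures about that choice. This is a policy in our sense: $m$ is what the provider learns, and $\sigma$ is everything that users learn. Call a policy \emph{open} if the tag identifies the notice. Error rates that are known to both sides, hidden from the provider only, or hidden from both all give open policies.

Let $\bar\lambda$ be the largest $\lambda\in[0,1]$ such that $\lambda=0$ or $c'(\lambda)\le D(\hi(\lambda)-\lo(\lambda))$. By continuity, it is the highest equilibrium effort under transparent tagging, $\sigma=s$. The corresponding payoff is $V_T(\bar\lambda)$, where
\[
V_T(\lambda)=\lambda\big(a\hi+(1-a)\lo\big)=\lambda^2+P(1-P)(\hi-\lo)^2
\]
is increasing in $\lambda$. The following is the transparency theorem of \cite{ylz24}, applied notice by notice.

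\begin{proposition}\label{prop:open}
Every equilibrium of an open policy has $A\le\bar\lambda$ and $V\le V_T(\bar\lambda)$.
\end{proposition}
\begin{proof}
Given $m$, every belief lies in $[\lo(\lambda_m),\hi(\lambda_m)]$, so \eqref{eq:ic} gives $\lambda_m\le\bar\lambda$. By Jensen's inequality, $\E[\mu^2\mid m]\le\E[v^2\mid m]=V_T(\lambda_m)\le V_T(\bar\lambda)$.
\end{proof}

\section{Social Nudges Through Secret Blacklists}
\subsection{Implementable Efforts}
\begin{definition}[Blacklist]
A blacklist uses the notices ``monitored'' and ``blacklisted''. A monitored provider's post is tagged $\sigma=s$. A blacklisted provider's post is always tagged $\sigma=0$. Transparent tagging is the empty blacklist.
\end{definition}

Define
\[
x(\lambda)=\hi(\lambda),\qquad y(\lambda)=\hi(\lambda)-\frac{c'(\lambda)}{D},\qquad I=\{\lambda\in[\bar\lambda,1]:y(\lambda)>0\}.
\]
\begin{proposition}\label{prop:black}
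For each $\lambda\in I$, some blacklist has an equilibrium in which monitored providers exert $\lambda$, the tags $1$ and $0$ induce the beliefs $x=x(\lambda)$ and $y=y(\lambda)$, and the payoffs are
\begin{equation}\label{eq:AB}
A_B(\lambda)=\Big(\frac ax+\frac{1-a}{y}\Big)^{-1},\qquad V_B(\lambda)=A_B(\lambda)\big(ax+(1-a)y\big).
\end{equation}
The blacklisted fraction is $1-A_B(\lambda)/\lambda$.
\end{proposition}
\begin{proof}
Since $\lambda\ge\bar\lambda$ and $\lambda>0$, we have $y\le\lo(\lambda)$. As $a/\hi+(1-a)/\lo=1/\lambda$, it follows that $A_B\le\lambda$. Monitor with probability $A_B/\lambda$. A blacklisted provider cannot affect its tag, so zero effort is optimal for it. If monitored providers exert $\lambda$, tag $1$ has posterior $x$ and probability $aA_B/x$. Tag $0$ then has probability $(1-a)A_B/y$ and contains a mass $(1-a)A_B$ of authentic posts, so its posterior is $y$. Finally, $D(x-y)=c'(\lambda)$, so $\lambda$ is a best response.
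\end{proof}

If $\bar\lambda>0$, then $\lambda=\bar\lambda$ gives transparent tagging. Set $A_B=V_B=0$ on $[\bar\lambda,1]\setminus I$, and let $U_B=\vartheta A_B+(1-\vartheta)V_B$. These functions are continuous on $[\bar\lambda,1]$, because $V_B\le A_B\le y/(1-a)$ on $I$.

\subsection{The Loss from Transparency}
Let $\delta=\max_\lambda(\hi(\lambda)-\lo(\lambda))\in(0,1)$.

\begin{theorem}\label{thm:gap}
Fix error rates satisfying Assumption~\ref{as:basic} and any $0<A_0<\big(a+\frac{1-a}{1-\delta}\big)^{-1}$. There is a regular cost under which every equilibrium of every open policy has $A=V=0$, while some blacklist has an equilibrium with $A>A_0$ and $V>A_0^2$. If $\varepsilon_0=\varepsilon_1$, one can take $A_0=2/3$.
\end{theorem}
\begin{proof}
Take $\delta'\in(\delta,1)$ and an integer $n\ge2$. Define a regular cost by $c(0)=0$ and
\[
c'(\lambda)=D\delta'(1-e^{-n\lambda})+\lambda^n.
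\]
For large $n$, the increasing concave function $\delta'(1-e^{-n\lambda})$ exceeds $\delta$ at $\lambda=b\delta/a$. It therefore exceeds $\min\{\delta,a\lambda/b\}\ge\hi-\lo$ on all of $(0,1]$. Hence $\bar\lambda=0$, and Proposition~\ref{prop:open} gives the first claim.

For fixed $\lambda<1$, we have $y(\lambda)\to\hi(\lambda)-\delta'$ as $n\to\infty$. Choose $\delta'$ close to $\delta$, then $\lambda$ close to $1$, and then $n$ large. By \eqref{eq:AB}, $A_B(\lambda)>A_0$. Also $V=\E[\mu^2]\ge A^2$.

If $\varepsilon_0=\varepsilon_1=\varepsilon$, then $P(1-P)\ge\lambda(1-\lambda)$, with equality at $\lambda=1/2$. So $\delta=D=1-2\varepsilon$, and the bound on $A_0$ is $(3/2-\varepsilon)^{-1}>2/3$.
\end{proof}

\subsection{A Guarantee for Every Convex Cost}
Transparency thus secures no fixed fraction of the optimum. Blacklists do. Let $\alpha=\max A_B\ge\bar\lambda$.

\begin{theorem}\label{thm:approx}
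Suppose Assumption~\ref{as:basic} holds and $\varepsilon_1<1/2$. Every equilibrium of every policy satisfies
\[
A\le K\alpha\qquad\text{and}\qquad 1-\alpha\le K(1-A),\qquad\text{where }K=\frac{3-5\varepsilon_1}{1-2\varepsilon_1}.
\]
In particular, $K\le4$ if $\varepsilon_1\le1/3$.
\end{theorem}
\begin{proof}
We may assume $A>\alpha$. Let $J=\E[(\lambda_m-\alpha)_+]\ge A-\alpha$. Write $\langle\cdot\rangle$ for the average over notices with their probabilities reweighted by $(\lambda_m-\alpha)_+/J$. Put $\tilde y=\langle y_m\rangle$ and $O(z)=z/(1-z)$. We bound the odds $O(\tilde y)$ from both sides.

\emph{Step 1: incentives.} For $\lambda>\alpha$, let $Y(\lambda)=(1-a)\alpha\lambda/(\lambda-a\alpha)\in[0,\alpha]$. Then $y(\lambda)\le Y(\lambda)$. This is clear if $y(\lambda)\le0$. Otherwise $\lambda\in I$, and it follows from $A_B(\lambda)\le\alpha$ and $x(\lambda)\ge\lambda$. By \eqref{eq:ic},
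\begin{equation}\label{eq:step1}
\hi(\lambda_m)-x_m\le Y(\lambda_m)-y_m\qquad\text{whenever }\lambda_m>\alpha.
\end{equation}

\emph{Step 2: the limits of pooling.} Put $u=\hi(\alpha)$. Consistency of beliefs gives $\E[(\mu-u)_+(v-\mu)]=0$. We use two pointwise bounds:
\[
(\mu-u)_+(v-\mu)\le(v-u)_+(v-\mu),\qquad (\mu-u)_+(v-\mu)\le(v-u)_+\,\mu(1-\mu).
\]
The first holds because $z\mapsto(z-u)_+$ is nondecreasing. The second is trivial unless $u<\mu<v$, where it reads $\frac1{\mu-u}+\frac1{v-\mu}\ge\frac1\mu+\frac1{1-\mu}$. Moreover, since $1-P\ge P/r$,
\[
P(\hi-u)_+=\frac{ab}{P(\alpha)}(\lambda-\alpha)_+,\qquad (1-P)(\lo-u)_+\le\frac1r\,P(\hi-u)_+.
\]
Apply the first bound when $s=1$ and the second when $s=0$. By the concavity of $\mu(1-\mu)$,
\[
0\le\langle\hi(\lambda_m)-x_m\rangle+\tilde y(1-\tilde y)/r.
\]
With \eqref{eq:step1}, this gives $\langle Y\rangle\ge\tilde y-\tilde y(1-\tilde y)/r$. In particular $\tilde y<1$, and
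\[
O(\langle Y\rangle)\ge\frac{r-1+\tilde y}{r+\tilde y}\,O(\tilde y)\ge\Big(1-\frac1r\Big)O(\tilde y).
\]
Now $O$ is convex and $O(Y(\lambda))\le(1-a)\alpha\lambda/(\lambda-\alpha)$. Therefore
\begin{equation}\label{eq:step2}
\Big(1-\frac1r\Big)O(\tilde y)\le\frac{(1-a)\alpha A}{J}.
\end{equation}

\emph{Step 3: harsh tags require fake posts.} On $\{\omega=1\}$, both $\mu$ and $\lambda_m$ are positive almost surely. Let $W=(\lambda_m-\alpha)_+/(\lambda_m(1-\alpha))$ on $\{\omega=1,s=0\}$, and $W=0$ elsewhere. Then $0\le W\le\omega$, $\E[W]=(1-a)J/(1-\alpha)$, and $\E[W\mu]=\tilde y\,\E[W]$. Jensen's inequality gives
\begin{equation}\label{eq:step3}
\frac{(1-a)J}{(1-\alpha)O(\tilde y)}\le\E\Big[W\frac{1-\mu}{\mu}\Big]\le\E\Big[\omega\frac{1-\mu}{\mu}\Big]\le1-A.
\end{equation}

Multiplying \eqref{eq:step2} and \eqref{eq:step3} and using $J\ge A-\alpha$, we obtain
\[
(1-1/r)(A-\alpha)^2\le\alpha(1-\alpha)A(1-A).
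\]
As $r>1$, this forces $\alpha>0$ and $A<1$. For $R=O(A)/O(\alpha)$ it reads $R+1/R\le2+r/(r-1)=K$. Both $A/\alpha$ and $(1-\alpha)/(1-A)$ are at most $R$.
\end{proof}

\section{Optimal Policy Characterization: A Lagrangian Approach}
We now solve the design problem exactly. Until Section~\ref{sec:linear}, the cost is $c(\lambda)=k\lambda^2$, the form used in the case studies of \cite{ylz24}. We allow every $k>0$ and write $\kappa=2k$.

\begin{assumption}\label{as:err}
$\varepsilon_1^2\le\varepsilon_0(1-\varepsilon_1)$.
\end{assumption}
This says that $r^2b/a\ge1$, so it implies $r>1$. It holds whenever $\varepsilon_1\le\varepsilon_0$, and for every detector in the numerical studies of \cite{ylz24}.

\subsection{Bayesian Plausibility Conditional on Authenticity}
It helps to view the game from the position of an authentic post, because providers with zero effort then appear only as slack. For an equilibrium with $A>0$, write $\E_1=\E[\,\cdot\mid\omega=1]$ and
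\[
\hat\lambda=\E_1[\lambda_m]=\E[\lambda_m^2]/A\ge A.
\]
Given $\omega=1$, the variables $\lambda_m,\mu,v$ are positive, $s$ is independent of $m$, and $s=1$ has probability $a$.

\begin{proposition}\label{prop:bp}
In every equilibrium with $A>0$, we have $V=A\,\E_1[\mu]$ and $A\,\E_1[1/\mu]\le1$. Moreover, for every $g:(0,1]\to[0,\infty)$,
\begin{align}
\E_1\big[g(\mu)(1/\mu-1/v)\big]&\ge0,\label{eq:bp}\\
\E_1[\mu\mid s=1]-\E_1[\mu\mid s=0]&\ge\kappa\hat\lambda/D.\label{eq:ic1}
\end{align}
\end{proposition}
\begin{proof}
The formula for $V$ is its definition. Conditioning on $\sigma$ gives $A\,\E_1[g(\mu)/\mu]=\E[g(\mu);\mu>0]$, and $g=1$ yields the second claim. Conditioning on $(m,s,\sigma)$ gives $A\,\E_1[g(\mu)/v]=\E[g(\mu);\mu>0,v>0]$, which proves \eqref{eq:bp}. Averaging \eqref{eq:ic} under $\E_1$ proves \eqref{eq:ic1}.
\end{proof}

\subsection{The Lagrangian Bound}
Fix a candidate $\lambda^*\in I$. Write $x=x(\lambda^*)$, $y=y(\lambda^*)$, and $U^*=U_B(\lambda^*)>0$. Define
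\[
\rho=\frac{1-\vartheta}{U^*},\qquad h(\mu)=\frac1\mu-\rho\mu,\qquad H(\lambda)=a\,h(x(\lambda))+(1-a)\,h(y(\lambda)).
\]
By \eqref{eq:AB}, $H(\lambda^*)=\vartheta/U^*$. Proposition~\ref{prop:bp} therefore gives
\begin{equation}\label{eq:linearize}
U-U^*\le A\,U^*\big(H(\lambda^*)-\E_1[h(\mu)]\big),
\end{equation}
with equality for the blacklists of Proposition~\ref{prop:black}. Since $a>1/2$ and $x>y$,
\[
V_B(\lambda^*)=xy\,\frac{ax+(1-a)y}{ay+(1-a)x}\ge xy,\qquad\text{so}\qquad 0\le\rho\le\frac1{xy}.
\]
Introduce the positive quantities
\[
\psi=(1-a)(y^{-2}+\rho),\qquad S=\sqrt{1+\rho x^2+\psi x^2/a},\qquad t=\frac yx,\qquad B=\frac{b}{P(\lambda^*)},
\]
\[
M=\frac{aS^2}{\psi x^2}=1+r\,\frac{x^{-2}+\rho}{y^{-2}+\rho}.
\]
We have $\hi'(\lambda^*)=bx^2/(a\lambda^{*2})$, $\kappa\lambda^*/D=x(1-t)$, and $b/\lambda^*=aB/x$. Hence
\begin{equation}\label{eq:C}
C:=H'(\lambda^*)=\frac{\psi\kappa}{D}-\frac{bS^2}{\lambda^{*2}}=\frac{\psi x}{\lambda^*}\,(1-t-BM).
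\end{equation}
The number $\psi$ will be the multiplier on \eqref{eq:ic1}. The next proposition, which is the core of the argument, supplies the multiplier on \eqref{eq:bp}.

\begin{proposition}\label{prop:mult}
Suppose Assumption~\ref{as:err} holds, and either $C\ge0$ or $\lambda^*=1$. Let $f=\psi\kappa/D-C_+$. There is a function $g:(0,1]\to[0,\infty)$ such that, for all $\mu,\lambda\in(0,1]$,
\begin{align}
a\big(h(\mu)-h(x)\big)-\psi(\mu-x)+f(\lambda-\lambda^*)&\ge a\,g(\mu)\Big(\frac1\mu-\frac1{\hi(\lambda)}\Big),\label{eq:pass}\\
(1-a)\big(h(\mu)-h(y)\big)+\psi(\mu-y)&\ge(1-a)\,g(\mu)\Big(\frac1\mu-1\Big).\label{eq:fail}
\end{align}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:mult}.
\end{proof}

A separate bound handles policies that induce little effort.

\begin{proposition}\label{prop:low}
If $A>0$ and $\hat\lambda\le\bar\lambda$, then $A\le\bar\lambda$ and $V\le V_T(\bar\lambda)$.
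\end{proposition}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

\subsection{The Optimal Policy}
\begin{theorem}\label{thm:exact}
Let $c(\lambda)=k\lambda^2$ with $k>0$, let $\vartheta\in[0,1]$, and suppose Assumptions~\ref{as:basic} and~\ref{as:err} hold. Put $\chi=\kappa b/(aD)$.
\begin{enumerate}
\item If $\chi\ge1$, every equilibrium of every policy has $A=V=0$.
\item If $\chi<1$, the maximum of $U$ over all policies and equilibria is $\max_{\lambda\in I}U_B(\lambda)>0$, and a blacklist attains it.
\item If $\chi<1$, transparent tagging is optimal if and only if $\bar\lambda>0$ and
\begin{equation}\label{eq:iff}
\frac{\varepsilon_0}{P}\Big(1+r\,\frac{\hi^{-2}+\rho}{\lo^{-2}+\rho}\Big)\le1-\frac{\lo}{\hi},
\end{equation}
where $P,\hi,\lo$ are evaluated at $\bar\lambda$ and $\rho=(1-\vartheta)/U_B(\bar\lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $y(\lambda)=x(\lambda)(1-\chi P(\lambda)/b)$. If $\chi\ge1$, then $I$ is empty and $\alpha=0$, so Theorem~\ref{thm:approx} gives part 1.

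Let $\chi<1$. Then $I$ is a nonempty interval, relatively open in $[\bar\lambda,1]$, and $\bar\lambda<1$. Call $\lambda^*\in I$ \emph{stationary} if $C=0$, or if $C>0$ and $\lambda^*=\bar\lambda$, or if $C<0$ and $\lambda^*=1$. By the equality case of \eqref{eq:linearize}, a point that is not stationary is strictly improved by a nearby blacklist. So a maximizer of $U_B$ is stationary.

We claim that every stationary point is optimal among all policies. Take any equilibrium with $A>0$. Average \eqref{eq:pass}, with $\lambda=\lambda_m$, under $\E_1[\,\cdot\mid s=1]$. Average \eqref{eq:fail} under $\E_1[\,\cdot\mid s=0]$, using $1/\mu-1\ge1/\mu-1/v$. Add the results. By \eqref{eq:bp},
\[
\E_1[h(\mu)]-H(\lambda^*)-\psi\big(\E_1[\mu\mid s=1]-\E_1[\mu\mid s=0]-(x-y)\big)+f(\hat\lambda-\lambda^*)\ge0.
\]
Now \eqref{eq:ic1} and $x-y=\kappa\lambda^*/D$ give
\[
\E_1[h(\mu)]-H(\lambda^*)\ge C_+(\hat\lambda-\lambda^*).
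\]
If the right side is nonnegative, then $U\le U^*$ by \eqref{eq:linearize}. Otherwise $C>0$ and $\hat\lambda<\lambda^*=\bar\lambda$, and $U\le U^*$ by Proposition~\ref{prop:low}. This proves the claim and part 2.

For part 3, transparency yields $U=0$ if $\bar\lambda=0$, so it is then not optimal. If $\bar\lambda>0$, it is optimal exactly when $\bar\lambda$ is stationary, that is, when $C\ge0$. By \eqref{eq:C}, this is \eqref{eq:iff}.
\end{proof}

\begin{corollary}[Minimal Misinformation]\label{cor:closed}
In the setting of Theorem~\ref{thm:exact}, let $\vartheta=1$ and $\chi<1$. The blacklist with $\lambda^*=\min\{1,\max\{\bar\lambda,\lambda^\circ\}\}$ is optimal, where
\[
\lambda^\circ=\frac bD\Big(\frac{1-t^\circ}{\chi}-1\Big),\qquad t^\circ=\frac{1-\chi}{1+\sqrt{\chi(1+r-r\chi)}}.
\]
As $k\to0$, the misinformation share is asymptotic to $2k\varepsilon_1/D$ under this policy and to $2k\varepsilon_1(1-\varepsilon_1)/D^2$ under transparency. In particular, transparency is suboptimal for all sufficiently small $k$.
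\end{corollary}
\begin{proof}
Here $\rho=0$, $M=1+rt^2$, and $B=\chi/(1-t)$. So $C$ has the sign of $(1-t)^2-\chi(1+rt^2)$. This expression decreases in $t\in(0,1)$, vanishes at $t^\circ$, and is negative at $t=1-\chi$. Since $t=1-\chi P(\lambda)/b$ decreases in $\lambda$, we get $\lambda^\circ>0$, and $\lambda^*$ is stationary.

For small $k$ we have $\lambda^\circ>1$, so the optimal share is $\big(a+(1-a)/(1-\kappa/D)\big)^{-1}$. The transparent effort solves $\kappa P(1-P)=D^2(1-\lambda)$. Expanding both in $\kappa$ gives the asymptotics, whose ratio is $a/D>1$.
\end{proof}

\subsection{Detectors Drawn by Nature}\label{sec:linear}
So far, the SNP has created the uncertainty about misdetection. Suppose instead that nature draws a detector $i$ from a finite family with probability $p_i>0$, and only the SNP observes it. Detector $i$ has finitely many outputs $s$, with probabilities $d_i(s\mid\omega)>0$. Both the notice and the tag may depend on $i$. We solve this version for the linear cost $c(\lambda)=\kappa\lambda$, $\kappa>0$, which describes a provider who either verifies a post or does not.

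Put $\Delta_{is}=d_i(s\mid1)-d_i(s\mid0)$. Let $T_i=\sum_s(\Delta_{is})_+$ be the total variation distance between the two output laws. Let $L_i(\lambda)$ be the variance of the posterior generated by detector $i$ at prior $\lambda$, divided by $\lambda(1-\lambda)$.

\begin{theorem}\label{thm:linear}
In this setting, $(A,V)$ arises in an equilibrium of some policy if and only if
\[
A=\sum_ip_i\phi_i,\qquad V=\sum_{i,s}p_i\phi_i\,d_i(s\mid1)z_{is}
\]
for some $\phi_i\in[0,1]$ and $z_{is}\in(0,1]$ satisfying
\begin{equation}\label{eq:lin}
\sum_ip_i\phi_i\Big(\sum_s\Delta_{is}z_{is}-\kappa\Big)\ge0,\qquad\sum_{i,s}p_i\phi_i\frac{d_i(s\mid1)}{z_{is}}\le1.
\end{equation}
Two notices suffice. Some policy attains $A>0$ if and only if $\kappa<\max_iT_i$. Some open policy does so if and only if $\kappa\le\max_i\max_\lambda L_i(\lambda)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
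\end{proof}

In the variables $\phi_i$ and $\phi_iz_{is}$, maximizing $U$ subject to \eqref{eq:lin} is a convex program. For a symmetric binary detector, the two cost thresholds are $1-2\varepsilon$ and $(1-2\varepsilon)^2$. This makes precise the sense in which transparency pays for misdetection twice.

\section{Numerical Studies}
Table~\ref{tab} evaluates the formulas of Corollary~\ref{cor:closed}. Cases 1--4 are those of \cite{ylz24}. They satisfy \eqref{eq:iff} for both $\vartheta=0$ and $\vartheta=1$, so transparency remains optimal there within our larger class of policies. Case 5 has a regular cost, yet a blacklist does better. Cases 6--9 have $k<1/2$, outside the range considered in \cite{ylz24}. The largest gain in the table occurs with a weak detector and cheap effort: in case 9, the authentic share rises from $3.5\%$ to $39.5\%$.

\begin{table}[htbp]
\centering
\caption{Transparent and Optimal Tagging for $c(\lambda)=k\lambda^2$ and $\vartheta=1$}\label{tab}
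\begin{tabular}{cccccccc}
\toprule
Case & $k$ & $\varepsilon_0$ & $\varepsilon_1$ & transparent $A$ & optimal $A$ & effort $\lambda^*$ & blacklisted fraction\\
\midrule
1 & 0.60 & 0.05 & 0.05 & 0.661 & 0.661 & 0.661 & 0\\
2 & 0.60 & 0.15 & 0.20 & 0.338 & 0.338 & 0.338 & 0\\
3 & 1.00 & 0.05 & 0.05 & 0.402 & 0.402 & 0.402 & 0\\
4 & 1.00 & 0.15 & 0.20 & 0.138 & 0.138 & 0.138 & 0\\
5 & 0.51 & 0.27 & 0.27 & 0.025 & 0.042 & 0.068 & 0.376\\
6 & 0.10 & 0.20 & 0.20 & 0.892 & 0.909 & 1 & 0.091\\
7 & 0.10 & 0.30 & 0.30 & 0.695 & 0.769 & 1 & 0.231\\
8 & 0.30 & 0.30 & 0.30 & 0.140 & 0.160 & 0.217 & 0.262\\
9 & 0.08 & 0.40 & 0.40 & 0.035 & 0.395 & 0.854 & 0.538\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The transparency theorem for tagging depends on users knowing whatever the provider knows about its screening. Once that requirement is dropped, an SNP can reduce misinformation by giving up on a secret random group of providers, whose posts make its warnings credible. This simple policy is exactly optimal for quadratic costs under Assumption~\ref{as:err}. For all smooth convex costs and $\varepsilon_1\le1/3$, it is within a factor of four of the best authentic and misinformation shares.

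The results rely on commitment, on selection of the SNP's preferred equilibrium, and on providers being unable to prove their notice to users. They also place no weight on treating identical providers equally. We have not determined the best constant in Theorem~\ref{thm:approx}, the weakest condition that could replace Assumption~\ref{as:err}, or the optimum for strictly convex costs when nature draws the detector.

\appendices
\section{Proof of Proposition~\ref{prop:mult}}\label{app:mult}
\begin{proof}
Put $\beta=b/a$, $w=1+\rho y^2$, and $G=S^2t^2$. Assumption~\ref{as:err} and $\rho\le1/(xy)$ give
\[
r>1,\qquad r^2\beta\ge1,\qquad 1\le w\le1+t.
\]
From the definitions,
\[
G=t^2+w-1+\frac wr,\qquad M=\frac{rG}{w}=1+\frac{r(t^2+w-1)}{w}.
\]
We need two estimates:
\begin{equation}\label{eq:Mbounds}
M\ge w,\qquad\text{and}\qquad M\ge rw/2\quad\text{if }r(1-t)<w.
\end{equation}
The first holds because $rG\ge(w-1)^2+(w-1)+w=w^2$. For the second, $w/r>1-t$ gives $2G-w^2\ge t^2+(1-t)^2-(w-1)^2\ge0$.

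For any $\mu_0>0$, we have $h(\mu)-h(\mu_0)-h'(\mu_0)(\mu-\mu_0)=(\mu-\mu_0)^2/(\mu\mu_0^2)$. Taking $\mu_0=y$ shows that \eqref{eq:fail} is equivalent to
\begin{equation}\label{eq:fail2}
g(\mu)(1-\mu)\le(\mu/y-1)^2.
\end{equation}
Taking $\mu_0=x$ and writing $z=\mu/x$ gives
\begin{equation}\label{eq:taylor}
a\big(h(\mu)-h(x)\big)-\psi(\mu-x)=\frac ax\Big[\frac{(z-1)^2}{z}-S^2(z-1)\Big].
\end{equation}

\medskip\noindent\textbf{Case 1: $C\ge0$.} Here $f=bS^2/\lambda^{*2}$ and $BM\le1-t$. Let
\[
e=1-(1-\beta)\mu=1-(1-B)z\in[\beta,1),\qquad n=zB/e,\qquad \ell=\lambda/\lambda^*.
\]
Then $n-1=(z-1)/e$ and $a/\mu-a/\hi(\lambda)=b/(n\lambda^*)-b/\lambda$. After division by $b/\lambda^*=aB/x$, inequality \eqref{eq:pass} becomes
\[
\frac{(z-1)^2}{zB}-\frac{S^2(z-1)}{B}+S^2(\ell-1)+\frac g\ell-\frac gn\ge0.
\]
Use $S^2\ell+g/\ell\ge2S\sqrt g$ and $2S\sqrt g-g/n=S^2n-(\sqrt g-Sn)^2/n$, and multiply by $ne^2$. Since $B-e=(1-B)(z-1)$, it suffices to have
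\begin{equation}\label{eq:pass2}
\big(e\sqrt g-SBz\big)^2\le(z-1)^2\big(e+S^2(1-e)\big).
\end{equation}
The last factor is at least $1$, because $S\ge1$. Define
\[
\sqrt{g(\mu)}=\begin{cases}
0,& z\le t,\\[2pt]
\dfrac{SB(z-t)}{(1-t)e},& t\le z\le1,\\[8pt]
Sz,& z\ge1,
\end{cases}
\qquad\qquad N=\Big(\frac{1-t}{SBt}\Big)^2=\frac{(1-t)^2}{GB^2}.
\]
From $BM\le1-t$ and \eqref{eq:Mbounds},
\begin{equation}\label{eq:N}
N\ge\frac{M^2}{G}=\frac{rM}{w}\ge1,\qquad NB\ge\frac{(1-t)M}{G}=\frac{r(1-t)}{w}.
\end{equation}

\emph{Verification of \eqref{eq:pass2}.} For $z\le t$, the bound $N\ge1$ gives $SBz\le1-t\le1-z$. For $t\le z\le1$, the left side equals $(z-1)^2/N$. For $z\ge1$, it equals $S^2(1-e)^2(z-1)^2$. So \eqref{eq:pass2} holds in all three ranges.

\emph{Verification of \eqref{eq:fail2}.} The range $z\le t$ is trivial. For $t\le z\le1$, it suffices to show $1-\mu\le Ne^2$. There are three possibilities.
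\begin{itemize}
\item If $r(1-t)\ge w$, then $NB\ge1$ by \eqref{eq:N}. As $e\ge B$, we get $Ne^2\ge e\ge1-\mu$.
\item If $\beta\ge1/2$, then $Ne^2\ge e^2\ge1-2(1-\beta)\mu\ge1-\mu$.
\item Otherwise, \eqref{eq:Mbounds} and \eqref{eq:N} give $N\ge r^2/2\ge1/(2\beta)$. Hence
\[
1-\mu=\frac{e-\beta}{1-\beta}\le2(e-\beta)\le\frac{e^2}{2\beta}\le Ne^2.
\]
\end{itemize}
At $z=1$ this yields $S^2(1-x)\le(1/t-1)^2$. So for $z\ge1$, we have $g(\mu)(1-\mu)\le z^2(1/t-1)^2\le(z/t-1)^2$, which is \eqref{eq:fail2}.

\medskip\noindent\textbf{Case 2: $C<0$ and $\lambda^*=1$.} Now $x=1$, $y=t$, $B=\beta$, $f=\psi(1-t)<bS^2$, and $1-t<\beta M$. Put
\[
X=\frac{1-\mu}{1-t},\qquad q=\frac{w}{r\beta},\qquad p=\frac{1}{\max\{1,\sqrt{qX}\}},\qquad \zeta=p(1-X)_+,\qquad g(\mu)=\frac{f\zeta^2}{b}.
\]
Since $f/b=q(1-t)/t^2$, inequality \eqref{eq:fail2} reads $qX\zeta^2\le(1-X)^2$. It holds by the choice of $p$.

By \eqref{eq:taylor}, inequality \eqref{eq:pass} reads
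\[
a(1-\mu)\Big[\frac{1-\mu}{\mu}+S^2-\frac g\mu\Big]+f\Big(\lambda+\frac{\zeta^2}{\lambda}-1-\zeta^2\Big)\ge0.
\]
We have $g\le S^2\zeta^2$, $\lambda+\zeta^2/\lambda\ge2\zeta$, and $aS^2=M\psi$. It therefore suffices to show
\[
MX(1-\zeta^2/\mu)\ge(1-\zeta)^2.
\]
If $X\ge1$, then $\zeta=0$, and this follows from $M\ge1$. If $X<1$, then $\zeta\le1-X\le\mu$, so it suffices to show
\[
MX\ge1-\zeta=1-p+pX.
\]
This is clear when $p=1$. When $p<1$, we have $q>1$ and $X=1/(qp^2)$, and the requirement becomes $M\ge p+qp^2(1-p)$. Since
\[
p+qp^2(1-p)\le p+qp(1-p)\le1+\frac{(q-1)^2}{4q},
\]
it remains to prove
\begin{equation}\label{eq:last}
\frac{(q-1)^2}{4q}\le M-1.
\end{equation}
If $q\le M$, the left side is at most $q-1\le M-1$. If $q>M$, then $1-t<\beta q=w/r$. With $j=w-1\in[0,1]$, this gives
\[
0\le w-\frac1r\le w-\frac{1-t}{w}=j+\frac{j+t}{1+j}\le2\sqrt{j+t^2}.
\]
The last step uses $j\le\sqrt j$ and $(j+t)^2\le(1+j)(j+t^2)$. Finally, $q\le rw$ because $r^2\beta\ge1$, and $(q-1)^2/q$ increases for $q\ge1$. Thus
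\[
\frac{(q-1)^2}{4q}\le\frac{r}{4w}\Big(w-\frac1r\Big)^2\le\frac{r(j+t^2)}{w}=M-1,
\]
which is \eqref{eq:last}.
\end{proof}

\section{Proof of Proposition~\ref{prop:low}}\label{app:low}
\begin{proof}
We have $0<A\le\hat\lambda\le\bar\lambda<1$, which gives the first claim. Since $\mu=\E[v\mid\sigma]$, we have $V=\E[v^2]-\E[(v-\mu)^2]$. Evaluating $P,\hi,\lo$ at $\lambda_m$,
\[
\E[(v-\mu)^2\mid m]\ge P(\hi-x_m)^2+(1-P)(\lo-y_m)^2\ge P(1-P)\big(\hi-\lo-(x_m-y_m)\big)^2.
\]
The last square is at least $(\hi-\lo-\kappa\lambda_m/D)^2$. For $0<\lambda_m<1$, the two are equal by \eqref{eq:ic}. For $\lambda_m=1$, use $\hi=\lo$ and \eqref{eq:ic}. For $\lambda_m=0$, the lower bound is zero. Hence $V\le\E[F(\lambda_m)]$, where
\[
F(\lambda)=V_T(\lambda)-P(1-P)\Big(\hi-\lo-\frac{\kappa\lambda}{D}\Big)^2=\lambda^2\Phi(\lambda),\qquad \Phi(\lambda)=1+2\kappa(1-\lambda)-\frac{\kappa^2P(1-P)}{D^2}.
\]
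The function $\Phi$ is quadratic with leading coefficient $\kappa^2$. The subtracted square vanishes at $\bar\lambda$, so $F$ and $V_T$ have the same value and derivative there. In particular, $F'(\bar\lambda)\ge0$. Also
\[
\frac{V_T(\lambda)}{\lambda^2}=\frac{a^2}{P}+\frac{(1-a)^2}{1-P}
\]
is at least $1$, and it is nonincreasing because $P\le a$. So $\Phi(\bar\lambda)\ge1$ and $\Phi'(\bar\lambda)\le0$. Expanding $\Phi$ around $\bar\lambda$ gives the identity
\[
F(\lambda)-F(\bar\lambda)-\frac{F'(\bar\lambda)}{\bar\lambda}\lambda(\lambda-\bar\lambda)=(\lambda-\bar\lambda)^2\big(\kappa^2\lambda^2+\Phi'(\bar\lambda)\lambda-\Phi(\bar\lambda)\big).
\]
By \eqref{eq:ic}, $\kappa\lambda_m\le D<1$, so the right side is nonpositive at every $\lambda_m$. Taking expectations,
\[
V\le V_T(\bar\lambda)+\frac{F'(\bar\lambda)}{\bar\lambda}A(\hat\lambda-\bar\lambda)\le V_T(\bar\lambda).\qedhere
\]
\end{proof}

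\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
\begin{proof}
We begin with necessity. Given an equilibrium, let $\nu(m\mid i)$ be the law of the notice, and put $\xi_{ims}=\E[\mu\mid i,m,s]$. Set $\phi_i=\sum_m\nu(m\mid i)\lambda_m$. Set $z_{is}=\E[\mu\mid\omega=1,i,s]$ if $\phi_i>0$, and $z_{is}=1$ otherwise. Then $z_{is}\in(0,1]$,
\[
\phi_iz_{is}=\sum_m\nu(m\mid i)\lambda_m\xi_{ims},
\]
and the formulas for $A$ and $V$ hold. If $\lambda_m>0$, optimality of effort requires
\[
\sum_ip_i\nu(m\mid i)\Big(\sum_s\Delta_{is}\xi_{ims}-\kappa\Big)\ge0.
\]
Multiplying by $\lambda_m$ and summing over $m$ gives the first constraint in \eqref{eq:lin}. The second follows from $\E[\omega/\mu]\le1$ and Jensen's inequality.

For sufficiency, send the notice ``monitored'' with probability $\phi_i$, and give a monitored post the tag $(i,s)$. The blacklisted providers have total mass $1-A$. Tag their posts independently of the detector and its output, placing mass $p_i\phi_id_i(s\mid1)(1/z_{is}-1)$ on the tag $(i,s)$ and the remainder on one extra tag. The second constraint says that enough mass is available. If monitored providers exert effort $1$ and blacklisted providers exert $0$, then each tag $(i,s)$ in use has posterior $z_{is}$. Effort $1$ is optimal for monitored providers by the first constraint. Blacklisted providers cannot affect their tags, so effort $0$ is optimal for them.

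If $A>0$, then $\sum_s\Delta_{is}z_{is}\ge\kappa>0$ for some $i$. Some $\Delta_{is}$ is then negative and every $z_{is}$ is positive, so $\kappa<T_i$. Conversely, suppose $\kappa<T_i$. Take $z_{is}=1$ where $\Delta_{is}\ge0$, and take $z_{is}$ small elsewhere. Then take $\phi_i>0$ small and all other $\phi_{i'}=0$. Both constraints hold.

Finally, consider an open policy with some $\lambda_m>0$. We cannot have $\lambda_m=1$, since every tag after $m$ would then induce belief $1$ and effort would earn nothing. Given $m$, the state is independent of $i$, and the marginal return to effort is
\[
\frac{\operatorname{Cov}(\omega,\mu\mid m)}{\lambda_m(1-\lambda_m)}=\frac{\operatorname{Var}(\mu\mid m)}{\lambda_m(1-\lambda_m)}\le\sum_i\Pr(i\mid m)L_i(\lambda_m).
\]
Hence $\kappa\le\max_i\max_\lambda L_i(\lambda)$. Conversely, each $L_i$ is continuous and tends to zero at both endpoints, by full support. If the inequality holds, then $L_i(\lambda)=\kappa$ for some $i$ and some $\lambda\in(0,1)$. Announcing the detector to everyone and publishing its output supports effort $\lambda$ under detector $i$ and zero effort under the others.
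\end{proof}

\end{document}
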